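# A Short Proof of $\widetilde{\mathcal O}(\sqrt T)$ Regret for Infinite-Horizon Average-Reward POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in average-reward POMDPs whose transition and observation models are both unknown. The main theorem of Russo, Metelli and Restelli (2025) states that an optimistic algorithm has regret $\widetilde{\mathcal O}(\sqrt T)$ against the optimal belief-based policy. Their argument recovers the parameters by tensor decomposition and then propagates the error through the belief filter. We give a short, self-contained proof of their regret bound that needs neither step. It uses convexity of value functions, a likelihood supermartingale and a determinant inequality. Our bound is at most an absolute constant times theirs, and it does not require invertible transition matrices.

The algorithm we analyze keeps their optimistic planning step, but it uses a likelihood confidence set and episodes of fixed length. Their confidence set has to be changed: on a two-state instance satisfying all their assumptions, their estimator is inconsistent under the optimal policy.

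## 1 Introduction

In a Partially Observable Markov Decision Process (POMDP), an agent controls a hidden state that it sees only through noisy observations. In the average-reward formulation, it must learn to do so along a single trajectory, without resets.

The usual approach estimates the model, bounds the resulting error in the beliefs, and converts that error into regret. Xiong et al. [18] obtained regret $\widetilde{\mathcal O}(T^{2/3})$ in this way. Russo, Metelli and Restelli [15] pool the samples of all past policies and state a bound of order $\widetilde{\mathcal O}(\sqrt T)$. Their analysis draws on tensor perturbation theory, concentration for mixing chains, alignment of hidden-state labels and filter stability. This raises a question: *can the same bound be proved without estimating either the parameters or the beliefs?*

**Contributions.**

- We prove the regret bound of [15, Theorem 6.2] with the same interaction protocol, comparator and confidence level, and with one assumption fewer (Section 6). The proof consists of three short lemmas and one calculation.
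- We show that the estimator of [15] can return a wrong model even from exact moments (Section 5.1). The regret proof does not use this example.

The theorem in [15] is stated for a specific algorithm, `Mixed Spectral UCRL`. We do not prove the bound for that algorithm unchanged, since our example shows that its confidence sets are invalid. We prove it after replacing the confidence set and the episode rule.

## 2 Preliminaries

We write $\Delta(\mathcal X)$ for the probability vectors on $\mathcal X$. For a matrix $M$, its $S$-th singular value is $\sigma_S(M)$ and its pseudo-inverse is $M^\dagger$.

**Partially Observable MDP.** The sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations have sizes $S\ge2$, $A$ and $O$. The initial state has an arbitrary law. At time $t$, the agent sees $o_t\sim\mathbb O(\cdot|s_t)$, receives the reward $r(o_t)\in[0,1]$, and then chooses $a_t$. The next state is $s_{t+1}\sim\mathbb T_{a_t}(\cdot|s_t)$. The function $r$ is known. The columns of $\mathbb O\in\mathbb R^{O\times S}$ and the rows of $\mathbb T_a\in\mathbb R^{S\times S}$ sum to one. The history preceding $o_t$ is $h_t:=(o_0,a_0,\dots,o_{t-1},a_{t-1})$.

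**Beliefs and Policies.** Let $x\in\Delta(\mathcal S)$ be the law of the current state before its observation is seen. Seeing $o$ gives the posterior $b(x,o)\propto\mathbb O(o|\cdot)\,x(\cdot)$. After action $a$, the next state has law $\mathbb T_a^\top b(x,o)$. A belief-based policy maps posteriors to actions. In terms of $x$, the Bellman equation reads

$$\rho+v(x)=\sum_{o}(\mathbb Ox)(o)\Big[r(o)+\max_a v\big(\mathbb T_a^\top b(x,o)\big)\Big].\tag{1}$$

A belief-based policy is *greedy* if it attains the maxima in (1).

## 3 Related Works

**Average-Reward POMDPs.** Spectral estimation [2] was applied to memoryless policies in [3], to separate exploration phases in [18], and to pooled samples in [15]. The case of a known observation model is treated in [14]. Zhang et al. [19] derive parameter recovery from one-step and two-step likelihood bounds under exploratory policies. They leave open whether recovery is needed for near-optimal learning. Optimistic planning in the average-reward setting follows [9], and [6] extends it to general function classes.

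**Origin of the Tools.** Optimism over a likelihood confidence set is the method of Liu et al. [11] for episodic POMDPs, and it rests on a classical exponential inequality [20]. The analysis closest to ours is that of Chen, Bai and Mei [5], also episodic. They bound errors in observable operators [10] by Hellinger distances and sum them by an elliptical potential argument [1]. Converting a function of the state into a function of the observation through $\mathbb O^\dagger$ is the bridge, or link, function of [4, 17]. Bounding the span of the bias by convexity goes back to Platzman [12]; see also [8, 7].

To combine these tools on one long trajectory, we use a bound on the greedy policy's state-by-state values that is independent of the horizon (Lemma D.1). It takes the place of filter stability. We also weight the observations, which keeps the dependence on $O$ at $\sqrt O$.

## 4 Problem Formulation

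We consider $S\le O$ and make two assumptions.

**Assumption 4.1 (Weakly Revealing Observations).** $\sigma_S(\mathbb O)\ge\alpha>0$.

**Assumption 4.2 (Positive Transitions).** $\mathbb T_a(s'|s)\ge\epsilon>0$ for all $s,s',a$.

These are Assumptions 4.1 and 6.1 of [15], which also assumes that every $\mathbb T_a$ is invertible. They imply $\alpha\le1$ and $\epsilon\le1/S$. Our algorithm takes $\alpha$ and $\epsilon$ as inputs. The confidence radii of [15] likewise use $\sigma_S(\mathbb O)$, together with further conditioning and mixing constants.

**Learning Objective.** Let $\rho^*$ be the supremum over policies of $\limsup_n\frac1n\mathbb E\sum_{t<n}r(o_t)$. The regret is

$$\mathcal R_T:=T\rho^*-\sum_{t<T}r(o_t).$$

As in [15], optimistic planning is delegated to an oracle, and we make no claim of computational efficiency.

## 5 The Estimation Procedure

### 5.1 The Multi-View Model and Its Bias

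The estimator of [15] decomposes the law of $(o_{t-1},o_t,o_{t+1})$ given $a_t=a$. It takes the law of $o_t$ given $(s_t,a_t)$ to be $\mathbb O(\cdot|s_t)$ [15, Remark 5.1 and Eq. (15)]. This identity fails when $a_t$ depends on $o_t$. In [3] the dependence is corrected by dividing by the action probabilities, which is impossible for a deterministic policy.

**Proposition 5.1.** *There is a POMDP with $S=A=2$ and $O=4$ that satisfies all the assumptions of [15] and has an optimal belief-based policy $\pi^*$ with the following properties.*

1. *Under $\pi^*$, the conditioning constant $\zeta$ of [15, Theorem 5.4] is positive. Nevertheless, from the exact moments, the estimator of [15] returns $\widehat{\mathbb O}$ with $\|\widehat{\mathbb O}-\mathbb O\|_F\ge\sqrt2/3$ and matrices $\widehat{\mathbb T}_a$ that are not stochastic. This holds however the states are matched.*
2. *For every algorithm with $\mathbb E\mathcal R_T=o(T)$, the pooled empirical moments converge in probability to these exact moments.*

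The proof is in Appendix A. A sufficiently small confidence set around this output contains no POMDP at all. By part 2, every successful learner produces these moments in the limit.

### 5.2 The Likelihood Confidence Set

Call a probability vector a *grid vector* if it is proportional to a vector with entries in $\{1,\dots,OT\}$. Let $\Theta$ consist of the models $\theta=(\mathbb O^\theta,\mathbb T^\theta)$ whose observation and transition distributions are grid vectors and which satisfy

$$\sigma_S(\mathbb O^\theta)\ge\alpha/2,\qquad \mathbb T^\theta_a(s'|s)\ge\epsilon/2 .$$

Then $|\Theta|\le(OT)^{2SAO}$. Every candidate is given the uniform initial law.

Fix a deterministic algorithm. Let $a_t(o)$ be the action it would play after $h_t$ if $o_t$ were $o$. Let $x_t^\theta$ be the law of $s_t$ given $h_t$ under $\theta$. All its entries are at least $\epsilon/2$. Define the column-stochastic matrix $Q_t^\theta\in\mathbb R^{O^2\times S}$ by

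$$Q_t^\theta\big((o,o'),s\big):=\mathbb O^\theta(o|s)\sum_{s'}\mathbb T^\theta_{a_t(o)}(s'|s)\,\mathbb O^\theta(o'|s').\tag{2}$$

Under $\theta$, the laws of $o_t$ and of $(o_t,o_{t+1})$ given $h_t$ are, respectively,

$$p_t^\theta:=\mathbb O^\theta x_t^\theta,\qquad q_t^\theta:=Q_t^\theta x_t^\theta .$$

Symbols without a superscript refer to the true model with its true initial law. Put

$$d_t^\theta:=\Big\|\sqrt{q_t^\theta}-\sqrt{q_t}\Big\|_2^2,\qquad \ell_n^\theta:=\sum_{t<n}\log p_t^\theta(o_t),\qquad \beta:=2+2\log\frac{S|\Theta|T}{\delta}.$$

The confidence set at time $n$ is

$$\mathcal C_n:=\Big\{\theta\in\Theta:\ \ell_m^\theta\ge\max_{\theta'\in\Theta}\ell_m^{\theta'}-\beta\ \text{ for } m=n-1 \text{ and } m=n\Big\}.$$

It has the following guarantee, proved in Appendix B.

**Lemma 5.2.** *Let $T\ge4\sqrt S/\alpha$. There is $\theta^\circ\in\Theta$ whose observation and transition probabilities are all at least $(1+1/T)^{-1}$ times the true ones. With probability at least $1-\delta$, for all $2\le n\le T$,*

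$$\theta^\circ\in\mathcal C_n\qquad\text{and}\qquad\sum_{t<n}d_t^\theta\le5\beta\quad\text{for every }\theta\in\mathcal C_n .$$

## 6 Likelihood UCRL

For each $\theta\in\Theta$, Equation (1) has a solution $(\rho^\theta,v^\theta)$ with $\rho^\theta\in[0,1]$ and $0\le v^\theta\le2/\epsilon$ (Lemma D.1). Fix such a solution and a greedy policy $\pi^\theta$.

**Algorithm 1** `Likelihood UCRL`.

1. Set $H:=\lceil\epsilon\sqrt{OT}/S\rceil$. Episode $l$ is $E_l:=\{t<T:\ lH\le t<(l+1)H\}$.
2. During $E_0$, play any fixed action.
3. At the start of episode $l\ge1$, choose $\theta_l\in\arg\max_{\theta\in\mathcal C_{lH}}\rho^\theta$. If $\mathcal C_{lH}$ is empty, choose a fixed element of $\Theta$.
4. During $E_l$, apply $\pi^{\theta_l}$ to the posterior computed under $\theta_l$ from $x_t^{\theta_l}$ and $o_t$.

Ties are broken deterministically.

### 6.1 Regret Analysis

**Theorem 6.1.** *Let Assumptions 4.1 and 4.2 hold, and let $\delta\in(0,1/2)$. Suppose that $T\ge4\sqrt S/\alpha$ and $H\ge5O\beta$, as is the case for all sufficiently large $T$. With probability at least $1-2\delta$, Algorithm 1 satisfies*

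$$\mathcal R_T\le C\,\frac{S^{5/2}A}{\alpha^2\epsilon^3}\,\sqrt{OT}\,\log\frac{SAOT}{\delta},$$

*where $C$ is an absolute constant.*

The proof is in Appendix C. It follows a single residual vector, which bounds the regret of a step, is small on past data, and is linear in the true belief.

**Comparison with [15].** Theorem 6.2 of [15] states, for sufficiently large $T$ and with probability $1-2\delta$, a bound of order

$$\frac{D\,(SA)^{3/2}}{\sigma_S(\mathbb O)\,\widetilde\zeta}\,\sqrt{OT}\,\log\frac{SAOT}{\delta}.\tag{3}$$

Take $\alpha=\sigma_S(\mathbb O)$ and let $\epsilon$ be the smallest transition probability.

- The constant $D$, defined in [15, Proposition G.1], is at least $16(1-\epsilon)^3/\epsilon^3\ge2/\epsilon^3$.
- The constant $\widetilde\zeta$ is a minimum of products $\sigma_{3,1}\,\omega_{\min}^{3/2}\,\sigma_V^3$. Here $\sigma_{3,1}\le1$ is a singular value of a joint probability matrix, and $\omega_{\min}\le1/S$ is a smallest state probability. The last factor satisfies $\sigma_V\le\sigma_S(\mathbb O\mathbb T_a^\top)\le\min\{1,\sqrt S\alpha\}$. Hence $\widetilde\zeta\le\alpha/S$.

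The leading fraction in (3) is therefore at least $2S^{5/2}A^{3/2}/(\alpha^2\epsilon^3)$. So Theorem 6.1 implies the bound (3) with an absolute constant.

## 7 Conclusions and Future Directions

Regret of order $\widetilde{\mathcal O}(\sqrt T)$ against the optimal policy follows from predicting the next two observations well. Parameter recovery, invertible transitions and filter stability are not needed. Our confidence set is defined over an exponentially large grid, and it would be useful to find a cheaper one. Another question is whether Assumption 4.2 can be weakened to positivity after several steps.

## Appendix Organization

- Appendix A contains the counterexample and is independent of the rest.
- Appendices B and C prove Lemma 5.2 and Theorem 6.1.
- Appendix D proves the two auxiliary lemmas used in Appendix C.

## A Proof of Proposition 5.1

States and actions are signs, and $s_0$ is uniform. An observation is a pair of signs $o_t=(X_t,Y_t)$, with reward $(1+X_t)/2$. Let

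$$X_t=s_t\eta_t,\qquad Y_t=s_t\eta_t',\qquad s_{t+1}=a_ts_t\eta_t'',$$

where all the $\eta_t,\eta_t',\eta_t''$ are independent signs, with means $2/3$, $1/3$ and $1/3$ respectively. The matrix $\mathbb O$ has rank two. The transition matrices are invertible, with entries $1/3$ and $2/3$.

**The Optimal Policy.** Under any policy, the posterior odds that $s_t=X_t$ are at least $5\cdot\frac12\cdot\frac12=\frac54$. The three factors come from $X_t$, from $Y_t$ and from the past. So the belief-based policy $\pi^*$ that plays the likelier state has $a_t=X_t$. For any policy,

$$\mathbb E\,r(o_{t+1})=\tfrac12+\tfrac19\,\mathbb E[a_ts_t]\le\tfrac12+\tfrac19\Big(\tfrac23-\tfrac29\Pr(a_t\ne X_t)\Big),\tag{4}$$

with equality for $\pi^*$. Hence $\pi^*$ is optimal.

**Part 1.** Under $\pi^*$, the observations $o_{t-1},o_t,o_{t+1}$ are independent given $(s_t,a_t)$, and each pair $(s_t,a_t)$ has positive probability. Given $a_t=a$, their conditional laws form three view matrices, each of rank two:

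- $V_1^{(a)}$ has distinct columns, because $X_{t-1}Y_{t-1}=\eta_{t-1}\eta'_{t-1}$ is correlated with $s_t=\eta_{t-1}\eta''_{t-1}$.
- $V_2^{(a)}((X,Y),s)=\mathbf 1\{X=a\}\,(1+sY/3)/2$.
- $V_3^{(a)}=\mathbb O\mathbb T_a^\top$.

Thus $\zeta>0$. On an exact three-view mixture with positive weights and full-rank views, tensor decomposition returns the view matrices up to a common column order [2]. The estimator then outputs

$$\widehat{\mathbb O}=\sum_a\Pr(a_t=a)\,V_2^{(a)},\qquad \widehat{\mathbb T}_a=\big(\widehat{\mathbb O}^\dagger V_3^{(a)}\big)^\top,$$

with the columns ordered separately for each $a$. Since $\mathbb EX_t=4/27$ for $t\ge1$, the columns of $\widehat{\mathbb O}$ are $c\pm c'$, where

$$c(X,Y)=\tfrac14\big(1+\tfrac4{27}X\big),\qquad c'(X,Y)=c(X,Y)\,\sigma_XY/3 .$$

The signs $\sigma_X$ record the chosen orders.

Both columns give the event $X=1$ the same probability $\lambda$, whereas the true columns give it probabilities $5/6$ and $1/6$. Therefore

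$$\|\widehat{\mathbb O}-\mathbb O\|_F^2\ge(\lambda-5/6)^2+(\lambda-1/6)^2\ge2/9 .$$

Since $c\perp c'$, the entries of $\widehat{\mathbb O}^\dagger\mu$ sum to $\langle c,\mu\rangle/\|c\|_2^2$ for every $\mu$. The two columns of $V_3^{(a)}$ give $X$ the means $2/9$ and $-2/9$, so their inner products with $c$ differ. The two rows of $\widehat{\mathbb T}_a$ therefore have different sums.

**Part 2.** By (4), an algorithm with $\mathbb E\mathcal R_T=o(T)$ has $a_t\neq X_t$ at $o(T)$ times in expectation. Run it and $\pi^*$ with the same noise. Whenever $a_t=X_t$, both runs have $s_{t+1}=\eta_t\eta_t''$. So each deviation changes at most three of the tuples $(o_{t-1},o_t,a_t,o_{t+1})$. Under $\pi^*$ these tuples are stationary for $t\ge2$ and finitely dependent, so the law of large numbers applies. $\square$

## B Proof of Lemma 5.2

**The Grid.** For each true observation or transition distribution $p$, normalize the vector with entries $\max\{1,\lceil OTp_i\rceil\}$. These entries sum to at most $OT+O$. The resulting grid vector therefore satisfies $p^\circ\ge p/(1+1/T)$, and hence $\|p^\circ-p\|_1\le2/T$.

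The model $\theta^\circ$ obtained in this way has transition probabilities at least $\epsilon/2$. Also $\|\mathbb O^{\theta^\circ}-\mathbb O\|_2\le2\sqrt S/T\le\alpha/2$. So $\theta^\circ\in\Theta$.

The likelihood of $n$ observations is a sum over hidden paths. Each summand has one initial probability and at most $2n$ other factors. Comparing the factors gives

$$\ell_n\le\ell_n^{\theta^\circ}+\log S+2\qquad(n\le T).\tag{5}$$

**Concentration.** Fix $\theta$, and define

$$\Lambda_n^\theta:=d^\theta_{n-2}+d^\theta_{n-4}+\cdots,\qquad M_n:=\exp\Big(\tfrac12\big(\ell_n^\theta-\ell_n+\Lambda_n^\theta\big)\Big),$$

where the sum runs over nonnegative indices. Both $M_n$ and $d_n^\theta$ are determined by $h_n$. Since $q_n^\theta(o_n,o_{n+1})=p_n^\theta(o_n)\,p_{n+1}^\theta(o_{n+1})$, and likewise for the true model,

$$\mathbb E[M_{n+2}\mid h_n]=M_n\exp(d_n^\theta/2)\,\Big\langle\sqrt{q_n^\theta},\sqrt{q_n}\Big\rangle=M_n\exp(d_n^\theta/2)\,(1-d_n^\theta/2)\le M_n .$$

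Also $M_0=1$ and $\mathbb EM_1=\langle\sqrt{p_0^\theta},\sqrt{p_0}\rangle\le1$. Thus $\mathbb EM_n\le1$ for all $n$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $M_n\le|\Theta|T/\delta$ for all $\theta$ and all $1\le n\le T$. Together with (5), this gives

$$\ell_n^\theta-\ell_n^{\theta^\circ}+\Lambda_n^\theta\le\beta .$$

Since $\Lambda_n^\theta\ge0$, the model $\theta^\circ$ lies in every $\mathcal C_n$. For $\theta\in\mathcal C_n$, the same inequality gives $\Lambda_n^\theta\le2\beta$ and $\Lambda_{n-1}^\theta\le2\beta$. These two sums cover all $t\le n-2$, and the remaining term satisfies $d_{n-1}^\theta\le2\le\beta$. $\square$

## C Proof of Theorem 6.1

**Notation.** Put $F:=16/(\alpha\epsilon^2)$ and $\kappa:=4\sqrt S/\alpha$. The letter $j$ denotes a pair $(o,o')$. Sums over $l$ run over the episodes $l\ge1$, of which there are at most $T/H$. For every $\theta\in\Theta$ and $t<T$, define the residual

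$$e_t^\theta:=Q_t^\theta(\mathbb O^\theta)^\dagger p_t-q_t\in\mathbb R^{O^2}.$$

**Step 1: The Residual Bounds the Regret.** Fix an episode $l\ge1$ and write $\theta=\theta_l$. Under $\theta$, run $\pi^\theta$ for $n$ steps with initial belief $x$ and hidden initial state $s$. Let $g_n(x)(s)$ be $n\rho^\theta+2/\epsilon$ minus the expected reward of this run. Lemma D.1 gives $\|g_n(x_t^\theta)\|_1\le8/\epsilon^2$. Define

$$y_t:=\big((\mathbb O^\theta)^\dagger\big)^\top g_{T-t}(x_t^\theta),\qquad \Phi_t:=\langle y_t,p_t\rangle ,$$

using this same $\theta$ at both endpoints of the episode. Then $(\mathbb O^\theta)^\top y_t=g_{T-t}(x_t^\theta)$ and $|\Phi_t|\le\|y_t\|_\infty\le F$.

For $t\in E_l$, let $y_{t+1}^o$ be the value that $y_{t+1}$ takes if $o_t=o$, and set

$$f_t(o,o'):=\rho^\theta-r(o)+y_{t+1}^o(o').$$

This vector is determined by $h_t$ and satisfies $\|f_t\|_\infty\le2F$. Conditioning on the first step of $\pi^\theta$ gives $g_{T-t}(x_t^\theta)=(Q_t^\theta)^\top f_t$. Consequently

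$$\Phi_t=\big\langle f_t,\ Q_t^\theta(\mathbb O^\theta)^\dagger p_t\big\rangle .$$

Under the true model, $\Phi_{t+1}=\mathbb E[y_{t+1}(o_{t+1})\mid h_{t+1}]$, so

$$\mathbb E\big[\rho^\theta-r(o_t)+\Phi_{t+1}\mid h_t\big]=\langle f_t,q_t\rangle .$$

Hence $Z_t:=\rho^\theta-r(o_t)+\Phi_{t+1}-\Phi_t$ satisfies

$$\mathbb E[Z_t\mid h_t]=-\langle f_t,e_t^\theta\rangle\le2F\|e_t^\theta\|_1,\qquad|Z_t|\le3F .$$

The $\Phi$ terms telescope within each episode, leaving at most $2F$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,

$$\sum_l\sum_{t\in E_l}\big(\rho^{\theta_l}-r(o_t)\big)\le\frac{2FT}H+3F\sqrt{2T\log(1/\delta)}+2F\sum_l\sum_{t\in E_l}\|e_t^{\theta_l}\|_1 .\tag{6}$$

From now on, assume (6) and the event of Lemma 5.2. They hold together with probability at least $1-2\delta$.

**Step 2: The Residual Is Small on Past Data.** Define the weights

$$w(o):=\frac4\epsilon\Big(\sum_s\mathbb O(o|s)+\frac1O\Big),\qquad w_{(o,o')}:=w(o)\,w(o').$$

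They satisfy $\sum_jw_j\le64S^2/\epsilon^2$.

Let $\theta=\theta_l$. By Lemma 5.2, some $t<H$ has $d_t^\theta\le5\beta/H\le1/O$. At that time, sum the inequality $q_t^\theta\le2q_t+2(\sqrt{q_t^\theta}-\sqrt{q_t})^2$ over $o'$. Since $x_t^\theta\ge\epsilon/2$, we get

$$\tfrac\epsilon2\,\mathbb O^\theta(o|s)\le p_t^\theta(o)\le2p_t(o)+2/O .$$

Thus $\mathbb O^\theta(o|s)\le w(o)$, and clearly $\mathbb O(o|s)\le w(o)$. By (2), at every time $t$ and whatever the actions, the entries in row $j$ of $Q_t^\theta$, $Q_t$, $q_t^\theta$ and $q_t$ are at most $w_j$.

Because $(\mathbb O^\theta)^\dagger p_t^\theta=x_t^\theta$, we can write

$$e_t^\theta=(q_t^\theta-q_t)+Q_t^\theta\xi,\qquad\xi:=(\mathbb O^\theta)^\dagger(p_t-p_t^\theta).$$

Marginalization and Cauchy–Schwarz give $\|p_t-p_t^\theta\|_2\le\|q_t-q_t^\theta\|_1\le2\sqrt{d_t^\theta}$. Hence $S\|\xi\|_2^2\le\kappa^2d_t^\theta$. The bound on the entries gives

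$$(q_t^\theta-q_t)(j)^2\le4w_j\Big(\sqrt{q_t^\theta(j)}-\sqrt{q_t(j)}\Big)^2,\qquad(Q_t^\theta\xi)(j)^2\le w_j\|\xi\|_2^2\sum_sQ_t^\theta(j,s).$$

The entries of $Q_t^\theta$ sum to $S$, and $\kappa^2\ge16$. Therefore

$$\sum_j\frac{e_t^\theta(j)^2}{w_j}\le8d_t^\theta+2S\|\xi\|_2^2\le3\kappa^2d_t^\theta .$$

Summing over the past and using Lemma 5.2,

$$\sum_{t<lH}\sum_j\frac{e_t^{\theta_l}(j)^2}{\kappa^2w_j}\le15\beta .\tag{7}$$

**Step 3: The Residual Is Linear in the True Belief.** Let $Q^\theta[a]$ be the matrix (2) with a fixed action $a$ in place of $a_t(o)$. For $j=(o,o')$, define two vectors in $\mathbb R^{SA}$:

$$u_{l,j}(a,s):=\frac{\big(Q^{\theta_l}[a]\,(\mathbb O^{\theta_l})^\dagger\,\mathbb O-Q[a]\big)(j,s)}{\kappa w_j},\qquad\phi_{t,j}(a,s):=\mathbf 1\{a=a_t(o)\}\,x_t(s).$$

Then, for all $l\ge1$ and all $t$,

$$e_t^{\theta_l}(j)=\kappa w_j\langle u_{l,j},\phi_{t,j}\rangle .$$

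Each $\phi_{t,j}$ is a probability vector. Row $j$ of $Q^{\theta_l}[a]$ has Euclidean norm at most $\sqrt S\,w_j$, and each column of $(\mathbb O^{\theta_l})^\dagger\mathbb O$ has norm at most $2/\alpha$. So $\|u_{l,j}\|_\infty\le(2\sqrt S/\alpha+1)/\kappa\le1$.

Apply Lemma D.2 for each $j$, multiply by $\kappa w_j$, and sum over $j$. By (7),

$$\sum_l\sum_{t\in E_l}\|e_t^{\theta_l}\|_1\le\kappa\Big(\frac{15\beta T}{H}+\frac{384\,S^3AH}{\epsilon^2}\log(1+T)\Big).\tag{8}$$

**Optimism and Final Bound.** Fix any policy and initial state. Under $\theta^\circ$, each $H$-step path has probability at least $(1+1/T)^{-2H}\ge1-2H/T$ times its true probability. By Lemma D.1, the true expected $H$-step reward is therefore at most $H\rho^{\theta^\circ}+2/\epsilon+2H^2/T$. Cutting time into blocks of length $H$, and conditioning on the history and state at the start of each block, gives

$$\rho^*\le\rho^{\theta^\circ}+\frac2{\epsilon H}+\frac{2H}T .$$

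Since $\theta^\circ\in\mathcal C_{lH}$, we have $\rho^{\theta^\circ}\le\rho^{\theta_l}$. Episode $0$ costs at most $H$. Thus

$$\mathcal R_T\le\frac{2T}{\epsilon H}+3H+\sum_l\sum_{t\in E_l}\big(\rho^{\theta_l}-r(o_t)\big).\tag{9}$$

Write $\iota:=\log(SAOT/\delta)$, and let $\lesssim$ hide absolute constants. We have $\beta\lesssim SAO\iota$. Since $H\ge2$, it lies between $\epsilon\sqrt{OT}/S$ and twice that value. Both terms in the parentheses of (8) are therefore $\lesssim S^2A\sqrt{OT}\,\iota/\epsilon$.

Substitute (8) into (6), and (6) into (9). The contribution of (8) dominates the other terms, and

$$\mathcal R_T\lesssim F\kappa\,\frac{S^2A\sqrt{OT}\,\iota}{\epsilon}\lesssim\frac{S^{5/2}A}{\alpha^2\epsilon^3}\sqrt{OT}\,\iota.\qquad\square$$

## D Auxiliary Results for the Proof of Theorem 6.1

**Lemma D.1 (Bounded Values).** *The following statements hold in each model $\theta\in\Theta$.*

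1. *Equation (1) has a solution with $\rho\in[0,1]$ and $0\le v\le2/\epsilon$.*
2. *From any initial state, every policy has expected $n$-step reward at most $n\rho+2/\epsilon$.*
3. *Start the greedy policy with belief $x$ while the hidden state is $s$. Let $g_n(x)(s)$ be the amount by which its expected reward falls short of the bound in part 2. If $x\ge\epsilon/2$ entrywise, then $\|g_n(x)\|_1\le8/\epsilon^2$.*

*Proof.* Let $V(x)$ be the optimal $\gamma$-discounted value from the initial law $x$. It is a supremum of linear functions, so it is convex. It satisfies the discounted Bellman equation [16]: $V(x)$ equals the right side of (1) with $\gamma V$ in place of $v$. Let $\overline V$ and $\underline V$ be its supremum and infimum.

Any next-state law $x'$ has entries at least $\epsilon/2$. So for every $y\in\Delta(\mathcal S)$, we can write $x'=\frac\epsilon2y+(1-\frac\epsilon2)z$ with $z\in\Delta(\mathcal S)$. Convexity gives $V(x')\le\frac\epsilon2\underline V+(1-\frac\epsilon2)\overline V$. The Bellman equation then yields

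$$\overline V\le1+\gamma\Big(\tfrac\epsilon2\underline V+\big(1-\tfrac\epsilon2\big)\overline V\Big),\qquad\underline V\ge\gamma\underline V .$$

Subtracting gives $\overline V-\underline V\le2/\epsilon$.

A uniformly bounded sequence of convex functions on a relatively open convex set has a pointwise convergent subsequence [13, Theorem 10.9]. Apply this to the relative interior of each face of the simplex. Along a sequence $\gamma\uparrow1$, we obtain $V-\underline V\to v$ and $(1-\gamma)\underline V\to\rho\in[0,1]$. The sums and maxima in the Bellman equation are finite, so the limits satisfy (1). This proves part 1.

Sum (1) along $n$ steps. From any initial law, every policy earns at most $n\rho+2/\epsilon$ in expectation. This proves part 2 and shows that $g_n(x)\ge0$.

For the greedy policy with initial belief and initial law $x$, the summation is an equality, so this policy earns at least $n\rho-2/\epsilon$. Hence

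$$\tfrac\epsilon2\,\|g_n(x)\|_1\le\langle x,g_n(x)\rangle\le4/\epsilon ,$$

which proves part 3. $\square$

**Lemma D.2 (Elliptical Potential over Episodes).** *Let $\phi_0,\dots,\phi_{T-1}\in\mathbb R^k$ be probability vectors, and let $u_l\in[-1,1]^k$ for each episode $l\ge1$. Then*

$$\sum_l\sum_{t\in E_l}|\langle u_l,\phi_t\rangle|\le\sum_l\sum_{t<lH}\langle u_l,\phi_t\rangle^2+6kH\log(1+T).$$

*Proof.* Put

$$\Sigma_l:=\frac IT+\sum_{t<\min\{lH,T\}}\phi_t\phi_t^\top,\qquad z_l:=\sum_{t\in E_l}\phi_t^\top\Sigma_l^{-1}\phi_t .$$

The sum $\sum_{t\in E_l}|\langle u_l,\phi_t\rangle|$ is at most $H$. By Cauchy–Schwarz, it is also at most $(u_l^\top\Sigma_lu_l)^{1/2}(Hz_l)^{1/2}$. It is therefore at most

$$u_l^\top\Sigma_lu_l+H\min\{1,z_l\}.$$

For positive semidefinite $M$, we have $\det(I+M)\ge1+\operatorname{tr}M$. Hence $\det\Sigma_{l+1}\ge(1+z_l)\det\Sigma_l$. All eigenvalues of all the $\Sigma_l$ lie in $[1/T,\,T+1/T]$, so

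$$\sum_l\min\{1,z_l\}\le2\sum_l\log(1+z_l)\le2k\log(1+T^2)\le4k\log(1+T).$$

Finally, the term $I/T$ contributes at most $k\le2kH\log(1+T)$ to $\sum_lu_l^\top\Sigma_lu_l$. $\square$
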